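# A long-horizon variance decomposition for the Rao-Blackwellised particle filter in ergodic models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Rao-Blackwellised particle filter (RBPF) is often motivated by the law of total variance, although that law concerns the test function and not the particle estimators. We show that over a long horizon $t$ the asymptotic variances of the estimators obey it too, once the RBPF term is multiplied by a constant $\kappa$ that does not depend on the test function. We consider stationary, ergodic, correctly specified models, with multinomial resampling at every step. We assume that the look-ahead weights have stationary limits and bounded moments of some order above one, and that a certain mutual information is finite. No mixing rate and no relation between the proposals of the two filters is needed. The error is $o(t)$ in probability, uniformly over an $L^p$ ball of functions of the whole trajectory, so the result is informative for smoothing rather than filtering. For bootstrap filters in stable linear Gaussian models, $\kappa$ is an explicit determinant. For bootstrap filters with densities bounded above and below, $N$ Rao-Blackwellised particles and $\kappa N$ standard particles also give the same leading-order mean squared error for bounded functions of the sampled state, even when $N$ is only proportional to $t$.

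*Keywords:* Particle filtering, Rao-Blackwellisation, Smoothing, Path degeneracy, Mutual information.

## 1. INTRODUCTION AND RELATED WORK

Suppose that the state of a hidden Markov model splits as $X_t=(\Xi_t,Z_t)$, where $Z$ is tractable given $\Xi$ and the data. The RBPF samples $\Xi$ and integrates out $Z$, whereas the standard particle filter (SPF) samples both. An RBPF particle usually costs more, so one would like to know how many SPF particles it is worth.

Doucet et al. (2000) compare the two methods without resampling, and Chopin (2004) orders their asymptotic variances with resampling. Lindsten et al. (2011) give an exact expression for the difference. Bon and Lee (2025) obtain orderings and exact differences for a larger class of model transformations. These results require matched proposals, and they express the gain as an additive term which depends on the test function.

Lindsten et al. (2011) also make two observations. The law of total variance does not describe the estimators, and it wrongly predicts no gain for functions of $\Xi$ alone. Moreover, the two variance recursions have nothing in common unless the proposals are linked. We ask what becomes of these observations when the horizon is long.

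The answer, under the two assumptions of Section 4, is that the law of total variance is off by one number. Up to an error $o(t)$, the SPF variance of $f$ equals $\kappa$ times its RBPF variance, plus the SPF variance of the part of $f$ that the RBPF integrates out. This holds simultaneously for all test functions with a sufficiently high moment, even for unrelated proposals.

Several ingredients have precedents for a single filter. Bérard et al. (2014) identify the growth rate of the variance of the likelihood estimate under uniform forgetting, and $\kappa$ is built from two such rates. Poyiadjis et al. (2011) show quadratic variance growth for additive functionals under mixing conditions. Koskela et al. (2024) prove convergence of particle genealogies to a time-changed Kingman coalescent, which suggests the exponential factor in our Theorem 2. In population genetics, Wray and Thompson (1990) similarly relate inbreeding rates to squared long-term contributions of ancestors. None of these works compares the SPF with the RBPF. The comparison requires showing that the two filters reveal information about the trajectory of $\Xi$ at essentially the same times. This is Lemma 2, and Section 5.3 shows that it can fail.

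Sections 2 and 3 set up the filters and the question. The results are stated in Section 4, and their assumptions are examined in Section 5. Sections 6 and 7 discuss the consequences. All proofs are in Appendix A.

## 2. BACKGROUND

### 2.1 Notation

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary hidden Markov model on Polish spaces, with transition kernel $Q$, invariant law $\mu$ and measurement density $g(y\mid x)>0$. Probability and expectation under the model are $\mathrm P$ and $\mathrm E$. Conditional mutual information is $I(\cdot\,;\cdot\mid\cdot)$.

The law of $X_{1:t}$ given $Y_{1:t}$ is $\phi_t$. We write $\|\cdot\|_p$ for the norm of $L^p(\phi_t)$ and $\bar f=f-\phi_t(f)$. For fixed $t$, define the projections

$$\Pi_s f=\phi_t(f\mid X_{1:s}),\qquad \Pi^m_s f=\phi_t(f\mid \Xi_{1:s}).$$

Indices below $0$ or above $t$ are read as $0$ or $t$. Throughout, $\psi=\Pi^m_tf$ is the function obtained from $f$ by integrating out $Z_{1:t}$.

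### 2.2 Particle filtering

At time $1$ the SPF draws $N$ independent particles from a law $\pi_1$. At time $s\ge2$ it resamples its trajectories multinomially and appends to each a draw from a proposal $r_{s-1}(dx_s\mid x_{1:s-1})$, which may depend on $Y_{1:s}$. Put $\pi_s=\phi_{s-1}\otimes r_{s-1}$. We require $\phi_s\ll\pi_s$, and the weight function is $d\phi_s/d\pi_s$.

### 2.3 Rao-Blackwellised particle filter

The RBPF is the same algorithm applied to the marginal laws $\phi^m_s$ of $\Xi_{1:s}$, with proposals $r^m_{s-1}$ and $\pi^m_s=\phi^m_{s-1}\otimes r^m_{s-1}$. With normalised weights $w^i$ and $\omega^i$, the two estimators of $\phi_t(f)$ are

$$\hat f^N_{\rm SPF}=\sum_{i=1}^N w^i f(x^i_{1:t}),\qquad \hat f^N_{\rm RBPF}=\sum_{i=1}^N\omega^i\psi(\xi^i_{1:t}).\tag{1}$$

## 3. PROBLEM FORMULATION

Let $\phi_{t|1:s}$ and $\phi^m_{t|1:s}$ be the laws of $X_{1:s}$ and $\Xi_{1:s}$ under $\phi_t$. Define the *look-ahead weights*

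$$H_{s,t}=\frac{d\phi_{t|1:s}}{d\pi_s},\qquad H^m_{s,t}=\frac{d\phi^m_{t|1:s}}{d\pi^m_s}.\tag{2}$$

For bounded test and weight functions, the errors of (1), multiplied by $\sqrt N$, are asymptotically normal with variances

$$\sigma_t^2(f)=\sum_{s=1}^t\phi_t\big(H_{s,t}(\Pi_s\bar f)^2\big),\qquad \tau_t^2(\psi)=\sum_{s=1}^t\phi_t\big(H^m_{s,t}(\Pi^m_s\bar f)^2\big).\tag{3}$$

These are the recursions in Theorems 1 and 2 of Lindsten et al. (2011), unrolled. Those theorems also cover classes of unbounded functions. We take (3) as the definition of $\sigma_t^2$ and $\tau_t^2$ in general.

The law of total variance reads

$$\mathrm{Var}_{\phi_t}(f)=\mathrm{Var}_{\phi_t}(\psi)+\mathrm{Var}_{\phi_t}(f-\psi).\tag{4}$$

We ask whether the quadratic forms (3) satisfy an analogue of (4) for large $t$. There are two obstacles. The weights in (3) are correlated with the test function, and the two sums use different filtrations, so that $\Pi_s\psi\ne\Pi^m_s\psi$ in general.

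## 4. THE MAIN RESULT

Evaluated at the true states, the weights (2) are random variables. Let $H^{(j,k)}$ be $H_{j+1,j+k+1}$ evaluated on the segment $(X,Y)_{-j:k}$, and define $H^{m,(j,k)}$ likewise.

**Assumption 1.** The process $(X,Y)$ is ergodic. The variables $H^{(j,k)}$ and $H^{m,(j,k)}$ are bounded in $L^q(\mathrm P)$ for some $q>1$, and converge in probability to limits $H$ and $H^m$ as $j,k\to\infty$.

This assumption concerns each filter separately. Define

$$c=\mathrm E H,\qquad c^m=\mathrm E H^m,\qquad \kappa=c/c^m.\tag{5}$$

Since $\phi_t(H_{s,t})=\pi_s(H_{s,t}^2)\ge1$, we have $c\ge1$, and likewise $c^m\ge1$.

The second assumption concerns only the model. Write $O_t=(\Xi_t,Y_t)$.

**Assumption 2.** For some $L\ge0$,

$$\iota_L\triangleq\sum_{k>L}I(X_0;O_k\mid O_{1:k-1})<\infty.\tag{6}$$

By the chain rule and data processing, $\iota_0\le I(X_0;X_1)$. It is therefore enough that consecutive states have finite mutual information.

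Fix $p$ with $2q/(q-1)<p\le\infty$. We write $A_t(f)\simeq B_t(f)$ if, almost surely,

$$|A_t(f)-B_t(f)|\le t\,\varepsilon_t\|\bar f\|_p^2\quad\text{for all } f\in L^p(\phi_t),$$

where $\varepsilon_t$ is a function of $Y_{1:t}$, does not depend on $f$, and tends to zero in probability. In particular, $f$ may depend on $t$ and on the data.

**Theorem 1.** (i) Under Assumption 1,

$$\sigma_t^2(f)\simeq c\sum_{s=1}^t\|\Pi_s\bar f\|_2^2,\qquad \tau_t^2(\psi)\simeq c^m\sum_{s=1}^t\|\Pi^m_s\bar f\|_2^2,\tag{7}$$

and consequently

$$\sigma_t^2(f)-\kappa\,\tau_t^2(\psi)\simeq c\sum_{s=1}^t\|\Pi_sf-\Pi^m_sf\|_2^2\ \ge0.\tag{8}$$

(ii) Under Assumptions 1 and 2,

$$\boxed{\ \sigma_t^2(f)\simeq\kappa\,\tau_t^2(\psi)+\sigma_t^2(f-\psi).\ }\tag{9}$$

In particular, $\sigma_t^2(f)\simeq\kappa\,\tau_t^2(f)$ for functions of $\xi_{1:t}$ alone.

**Proof.** Given in Appendix A.

Equation (9) is the counterpart of (4) for the estimators. By (7), its error is of lower order than $\sigma_t^2(f)$ whenever, for example, $\|\Pi_{\lfloor t/2\rfloor}\bar f\|_2/\|\bar f\|_p$ stays away from zero. For functions of the early states, the terms of (4) appear literally.

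**Corollary 1.** Let Assumptions 1 and 2 hold and let $k_t=o(t)$. For functions of $x_{1:k_t}$,

$$\sigma_t^2(f)\simeq c\,t\,\mathrm{Var}_{\phi_t}(f),\qquad\tau_t^2(\psi)\simeq c^m\,t\,\mathrm{Var}_{\phi_t}(\psi).\tag{10}$$

**Proof.** Given in Appendix A.

In Theorem 1, $N$ tends to infinity before $t$. When $N$ is proportional to $t$, the mean squared error is in general no longer close to $\sigma_t^2/N$. Under a stronger assumption, the same constant $\kappa$ still converts one particle count into the other.

**Assumption 3.** Both filters use bootstrap proposals (Section 5.1). For some $K<\infty$, we have $Q(x,dx')=u(x,x')\mu(dx')$ with $K^{-1}\le u\le K$, and $g(y\mid x)\le Kg(y\mid x')$ for all $x,x',y$.

This implies Assumption 1 by Proposition 2 below, and Assumption 2 because $I(X_0;X_1)\le\log K$. Let $\mathcal E^N_{\rm SPF}(f)$ and $\mathcal E^N_{\rm RBPF}(f)$ be the mean squared errors of (1) given $Y_{1:t}$.

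**Theorem 2.** Let Assumption 3 hold and fix $\alpha>0$. There are functions $\varepsilon_t$ of $Y_{1:t}$, tending to zero in probability, such that for all large $t$, all $N\ge\alpha t$ and all $|f|\le1$,

$$\Big|\mathcal E^N_{\rm SPF}(f)-\frac cN\sum_{s=1}^te^{-c(t-s)/N}\|\Pi_s\bar f\|_2^2\Big|\le\varepsilon_t\frac tN.\tag{11}$$

The same holds for the RBPF, with $c^m$ and $\Pi^m_s$. Moreover,

$$\Big|\mathcal E^{\lceil\kappa N\rceil}_{\rm SPF}(f)-\mathcal E^N_{\rm RBPF}(f)-\mathcal E^{\lceil\kappa N\rceil}_{\rm SPF}(f-\psi)\Big|\le\varepsilon_t\frac tN.\tag{12}$$

**Proof.** Given in Appendix A.

## 5. THE ASSUMPTIONS AND THE VALUE OF THE CONSTANT

### 5.1 Example: Bootstrap kernels

For bootstrap proposals, $\pi_s$ is the law of $X_{1:s}$ given $Y_{1:s-1}$, and $\pi^m_s$ is its marginal. Bayes' rule gives

$$H_{s,t}=\frac{p(Y_{s:t}\mid X_s)}{p(Y_{s:t}\mid Y_{1:s-1})},\qquad H^m_{s,t}=\frac{p(Y_{s:t}\mid\Xi_{1:s},Y_{1:s-1})}{p(Y_{s:t}\mid Y_{1:s-1})}.\tag{13}$$

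In this case the convergence required in Assumption 1 is automatic.

**Proposition 1.** Suppose that $(X,Y)$ is ergodic and that the bootstrap weights satisfy $\sup_{s\le t}\mathrm E H_{s,t}^q<\infty$ for some $q>1$. Then Assumption 1 holds and $1\le\kappa\le c$.

**Proposition 2.** Suppose that

(a) for every $r$ there is an $n$ such that $(X_0,X_n)$ has a density $u_n$ with respect to $\mu\otimes\mu$, with $\int(u_n^r+u_n^{-r})\,d(\mu\otimes\mu)<\infty$;

(b) $g(y\mid x)\le G(y)g(y\mid x')$ for all $x,x',y$, where $G(Y_0)$ has moments of all orders.

Then the bootstrap filters satisfy Assumption 1 for every $q$, so any $p>2$ is allowed.

**Proofs.** Given in Appendix A.

Condition (b) holds when $Y_t$ is a bounded function of $X_t$ plus nondegenerate Gaussian noise, since one can take $G(y)=e^{C(1+|y|)}$. Condition (a) and Assumption 2 hold for every irreducible aperiodic finite chain. They also hold for stable linear dynamics with nondegenerate Gaussian noise, by (A.9), because the canonical correlations of $X_0$ and $X_n$ are below one and tend to zero. Theorem 1 thus covers such dynamics observed through any bounded nonlinear sensor with additive Gaussian noise.

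### 5.2 Example: Linear Gaussian models

Let $X_{t+1}=AX_t+V_t$ and $Y_t=CX_t+E_t$. Here $A$ is stable, and the noises are independent and Gaussian with covariances $\Sigma_v\succeq0$ and $R\succ0$. Define the stationary Kalman covariances

$$\Gamma=\mathrm{Cov}(X_0\mid Y_{<0}),\qquad\Gamma^c=\mathrm{Cov}(X_0\mid\Xi_{\le0},Y_{<0}).$$

Let $\Omega$ be the limit of the backward information recursion

$$\Omega_0=C^\top R^{-1}C,\qquad \Omega_{k+1}=\Omega_0+A^\top(\mathrm{Id}+\Omega_k\Sigma_v)^{-1}\Omega_kA.$$

**Proposition 3.** The bootstrap filters for this model satisfy Assumption 1, with

$$c=\det(\mathrm{Id}+\Gamma\Omega),\qquad\kappa=\det(\mathrm{Id}+\Gamma^c\Omega).\tag{14}$$

**Proof.** Given in Appendix A.

Equivalently, $\frac12\log\kappa=I(Z_0;Y_{\ge0}\mid\Xi_{\le0},Y_{<0})$. This is the additional information about the coming measurements that the marginalised state carries.

### 5.3 Example: A non-minimum phase zero

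Assumption 2 cannot be dropped, even for a chain that forgets its initial state in two steps. Let all $Z_t$ and $E_t$ be independent $\mathcal N(0,1)$ variables, and let

$$\Xi_t=Z_t+aZ_{t-1},\qquad Y_t=\Xi_t+E_t.\tag{15}$$

By Proposition 3, the bootstrap filters satisfy Assumption 1 for every $a$.

**Proposition 4.** For the bootstrap filters in model (15), the decomposition (9) holds if and only if $|a|<1$. If $|a|\ge1$, there are $\delta>0$ and functions $\psi_t$ of $\xi_{1:t}$, with $|\psi_t|\le1$, such that

$$\mathrm P\big(\sigma_t^2(\psi_t)-\kappa\tau_t^2(\psi_t)\ge\delta t\big)\to1.$$

**Proof.** Given in Appendix A.

When $|a|\ge1$, the path of $\Xi$ determines $Z_1$ more and more precisely. The SPF fixes the fine digits of $Z_1$ at time $1$ and exposes them to every resampling step. The RBPF fixes them only later.

## 6. DISCUSSION

Suppose that an RBPF particle costs as much as $\beta$ SPF particles, and consider test functions with $\tau_t^2(\psi)\ge\delta t\|\bar f\|_p^2$ for a fixed $\delta>0$. Under Assumption 1, (8) shows that for large $t$ the RBPF has the smaller asymptotic variance at equal cost, for all these functions, if $\beta<\kappa$. If Assumption 2 also holds and $\beta>\kappa$, the SPF is better for all those that depend on $\xi_{1:t}$ alone. Lindsten et al. (2011) leave open how to evaluate the variance ratio for a given function. For this last class, it suffices to evaluate one constant.

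That constant can be obtained from likelihood estimates. The relative asymptotic variance of the SPF likelihood estimate is $\sum_s(\phi_t(H_{s,t})-1)$ (Del Moral, 2004, Chapter 9). By Lemma 1 it grows at the rate $v=c-1$, and the RBPF rate is $v^m=c^m-1$. Hence

$$\kappa=\frac{1+v}{1+v^m}.\tag{16}$$

This can be far smaller than $v/v^m$. Reducing the likelihood variance rate from $0.1$ to $0.01$ gives only $\kappa\approx1.09$. Also $\kappa\le1+v$, a bound which involves the SPF alone.

The results do not determine the gain for filtering expectations, whose variances are typically bounded and so lie within the error term. They also give no rate for $\varepsilon_t$, and they do not cover misspecified models or other resampling schemes.

## 7. CONCLUSIONS

In ergodic models with well-behaved look-ahead weights and finite information (6), the law of total variance holds for the particle estimators up to a factor $\kappa$ and an error $o(t)$. The factor is the same for all test functions and is determined by the two likelihood variance rates. For bootstrap filters with densities bounded above and below, it remains the conversion factor between particle counts when $N$ is proportional to $t$.

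## Appendix A. PROOFS

Put $r=p/(p-2)$, with $r=1$ if $p=\infty$. Then $1\le r<q$. Split $\{1,\dots,t\}$ into consecutive blocks $J$ of length $L$, the last possibly shorter. Let $b=b(s)$ be the last index before the block containing $s$. Define

$$B_{t,L}=\frac1t\sum_J\Big\|\sum_{s\in J}(H_{s,t}-c)\Big\|_r.$$

**Lemma 1.** Under Assumption 1, $\lim_{L\to\infty}\limsup_{t\to\infty}\mathrm EB_{t,L}=0$. The same holds with $H^m_{s,t}$ and $c^m$.

**Proof.** Jensen's inequality gives $\mathrm E\|U\|_r\le\|U\|_{L^r(\mathrm P)}$. Since $r<q$, we have $H^{(j,k)}\to H$ in $L^r(\mathrm P)$. With $\theta$ the time shift, $H_{s,t}=H^{(s-1,t-s)}\circ\theta^s$, so

$$\frac1t\sum_{s=1}^t\|H_{s,t}-H\circ\theta^s\|_{L^r(\mathrm P)}\to0.$$

Thus $\limsup_t\mathrm EB_{t,L}\le\|L^{-1}\sum_{s=1}^LH\circ\theta^s-c\|_{L^r(\mathrm P)}$, which tends to zero by the mean ergodic theorem. ∎

**Lemma 2.** Under Assumption 2, there are functions $\varepsilon'_t$ of $Y_{1:t}$, with $\mathrm E\varepsilon'_t\to0$, such that every function $\psi\in L^p(\phi_t)$ of $\xi_{1:t}$ satisfies

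$$\sum_{s=1}^t\|\Pi_s\psi-\Pi^m_s\psi\|_2^2\le t\,\varepsilon'_t\|\bar\psi\|_p^2.$$

**Proof.** Take $\psi$ centred with $\|\psi\|_p=1$. Fix $L$ and put $\varrho_s=\psi-\Pi^m_{s+L}\psi$. Then

$$\|\Pi_s\psi-\Pi^m_s\psi\|_2\le\|\Pi^m_{s+L}\psi-\Pi^m_s\psi\|_2+\|\Pi_s\varrho_s\|_2.$$

By orthogonality of martingale increments, the squares of the first terms sum to at most $L$.

If $s+L\ge t$, then $\varrho_s=0$ and we set $\delta_s=0$. Otherwise, consider the law of $(X_{1:s},\Xi_{1:t})$ under $\phi_t$. Let $\tilde\phi$ be obtained from it by making $X_{1:s}$ and $\Xi_{s+L+1:t}$ conditionally independent given $\Xi_{1:s+L}$. Let $\delta_s$ be the total mass of $|\phi_t-\tilde\phi|$ on these variables.

Put $h=\Pi_s\varrho_s$. Then $\phi_t(h\varrho_s)=\|h\|_2^2$ and $\tilde\phi(h\varrho_s)=0$. The laws of $X_{1:s}$ and of $\Xi_{1:t}$ are the same under both measures, so $h\varrho_s$ has $L^{p/2}$ norm at most $4$ under each. Hölder's inequality for the measure $|\phi_t-\tilde\phi|\le\phi_t+\tilde\phi$ gives

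$$\|\Pi_s\varrho_s\|_2^2\le8\,\delta_s^{1-2/p}.$$

Write $U=O_{s+1:s+L}$ and $V=O_{s+L+1:t}$. Pinsker's inequality, the chain rule (twice) and the Markov property give

$$\begin{aligned}\tfrac12\mathrm E\delta_s^2&\le I(X_{1:s};\Xi_{s+L+1:t}\mid\Xi_{1:s+L},Y_{1:t})\le I(X_{1:s};V\mid O_{1:s},U)\\&\le I(X_{1:s},O_{1:s};V\mid U)=I(X_s;V\mid U)\le\iota_L.\end{aligned}$$

This use of the summable series (6) is borrowed from the entropy bounds for hidden Markov chains (Birch, 1962; Cover and Thomas, 2006, Section 4.5).

Take $\varepsilon'_t=\inf_L\{2L/t+16t^{-1}\sum_s\delta_s^{1-2/p}\}$. For every $L$ we have $\limsup_t\mathrm E\varepsilon'_t\le16(2\iota_L)^{1/2-1/p}$, and $\iota_L\to0$. ∎

**Proof of Theorem 1.** Normalise $\|\bar f\|_p=1$. Put $M_s=\Pi_s\bar f$ and $d_s=\|M_s-M_b\|_2$, so that $d_s\le1$ and $\sum_sd_s^2\le L$. By (3),

$$\begin{aligned}\sigma_t^2(f)-c\sum_s\|M_s\|_2^2={}&\sum_s\phi_t\big((H_{s,t}-c)M_b^2\big)\\&+\sum_s\phi_t\big((H_{s,t}-c)(M_s-M_b)(M_s+M_b)\big).\end{aligned}$$

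Since $b$ is constant on each block and $\|M_b^2\|_{p/2}\le1$, the first sum is at most $tB_{t,L}$ in absolute value.

For the second sum, define $\ell$ by $1/\ell=1-1/q-1/p$. Then $\ell<p$. Interpolation gives $\|M_s-M_b\|_\ell\le2d_s^\vartheta$ for some $\vartheta\in(0,1]$ depending only on $p$ and $q$. As $d_s\le1$, we may decrease $\vartheta$ until $\vartheta q/(q-1)\le2$. Hölder's inequality, first under $\phi_t$ and then over $s$, followed by Jensen's inequality, bounds the second sum by

$$4\sum_s\|H_{s,t}-c\|_q\,d_s^\vartheta\le4tT_t(L/t)^{\vartheta/2},\qquad T_t=\Big(\frac1t\sum_s\|H_{s,t}-c\|_q^q\Big)^{1/q}.$$

Assumption 1 bounds $\mathrm ET_t$. By Lemma 1, $\inf_L\{B_{t,L}+4T_t(L/t)^{\vartheta/2}\}$ tends to zero in mean. This proves the first relation in (7), and the proof of the second is identical. Pythagoras' theorem then gives (8).

For (ii), note that $\Pi^m_sf=\Pi^m_s\psi$, so

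$$\Pi_sf-\Pi^m_sf=\Pi_s(f-\psi)+(\Pi_s\psi-\Pi^m_s\psi).$$

Lemma 2 and the Cauchy–Schwarz inequality yield

$$\sum_s\Big|\|\Pi_s\bar f\|_2^2-\|\Pi^m_s\bar f\|_2^2-\|\Pi_s(f-\psi)\|_2^2\Big|\le t\big(2\sqrt{\varepsilon'_t}+\varepsilon'_t\big).\tag{A.1}$$

The function $f-\psi$ is centred, with $\|f-\psi\|_p\le2$. Applying (7) to $f$ and to $f-\psi$ gives (9). ∎

**Proof of Corollary 1.** For $s\ge k_t$ we have $\Pi_sf=f$, which gives the first relation. For the same $s$,

$$\|\bar\psi\|_2^2-\|\Pi^m_s\bar\psi\|_2^2=\phi_t\big(\bar f(\psi-\Pi^m_s\psi)\big)=\phi_t\big(\bar f(\Pi_s\psi-\Pi^m_s\psi)\big).$$

By Lemma 2 these terms sum to at most $t\sqrt{\varepsilon'_t}\,\|\bar f\|_p^2$. Now use (7). ∎

**Proof of Theorem 2.** Fix the data, and let $\mathbb E$ denote expectation over the particles. Constants $C$, and those implied by $O(\cdot)$, depend only on $K$ and $\alpha$. The law $\phi_t$ has a positive bounded density with respect to $\mu^{\otimes t}$. After fixing a disintegration of $\mu$, all conditional expectations below are ratios of integrals, defined everywhere.

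*Step 1: the weights.* By (13) and Assumption 3, $K^{-3}\le H_{s,t}\le K^3$. The same bounds hold for $H^m_{s,t}=\pi_s(H_{s,t}\mid\Xi_{1:s})$.

Under $\phi_t$ the states form a Markov chain. Each of its kernels dominates $K^{-2}$ times a probability measure that does not depend on the starting point. Also, $1/H_{s,t}$ is a function of $x_s$ with $\phi_t$-mean one. With $\rho=1-K^{-2}$, it follows that

$$|\Pi_{s-L}(1/H_{s,t})-1|\le C\rho^L.\tag{A.2}$$

Testing against functions of $\xi_{1:s}$ shows that $1/H^m_{s,t}=\Pi^m_s(1/H_{s,t})$. By the tower property, (A.2) also holds with $\Pi^m$ and $H^m$. From now on, $(w_s,\Pi_s,c)$ stands for either $(H_{s,t},\Pi_s,c)$ or $(H^m_{s,t},\Pi^m_s,c^m)$.

*Step 2: one iteration.* Let $\mathcal G_s$ be generated by the particles up to time $s$. Given $\mathcal G_{s-1}$, the trajectories at time $s$ are independent with a common law $\lambda_s$. Let $\eta_s$ be their unweighted empirical measure. As in the standard telescoping decomposition (Del Moral, 2004, Chapter 7), define probability measures

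$$\nu_0=\phi_t,\qquad\nu_s(h)=\frac{\eta_s(w_s\Pi_sh)}{\eta_s(w_s)}.$$

Then $\nu_t(f)$ is the estimator (1). Integrating $w_s\Pi_sh$ against the proposal and multiplying by the weight function at time $s-1$ gives $w_{s-1}\Pi_{s-1}h$, by (2). Therefore

$$\nu_{s-1}(h)=\gamma_s\lambda_s(w_s\Pi_sh),\qquad\gamma_s=1/\lambda_s(w_s)=\nu_{s-1}(1/w_s).$$

Let $|h|\le1$, where $h$ may depend on $\mathcal G_{s-1}$. Put $m=\nu_{s-1}(h)$, $V=\gamma_sw_s$ and $U=V(\Pi_sh-m)$. Then $D=\nu_s(h)-m$ equals $\eta_s(U)/\eta_s(V)$. Here $\lambda_s(U)=0$, $\lambda_s(V)=1$, and $|U|$, $V$ and $1/V$ are bounded by $C$. The identity $1/x=1-(x-1)+(x-1)^2/x$ and the fourth-moment bound for averages of independent variables give

$$\begin{aligned}\mathbb E[D\mid\mathcal G_{s-1}]&=-N^{-1}\nu_{s-1}\big(\gamma_sw_s(\Pi_sh-m)\big)+O(N^{-3/2}),\\\mathbb E[D^2\mid\mathcal G_{s-1}]&=N^{-1}\nu_{s-1}\big(\gamma_sw_s(\Pi_sh-m)^2\big)+O(N^{-3/2}).\end{aligned}\tag{A.3}$$

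In particular, if $|h|\le 1$ is $\mathcal G_j$-measurable and $j\le s\le j+L$, then

$$\mathbb E|\nu_s(h)-\nu_j(h)|\le CL/\sqrt t.\tag{A.4}$$

For $h\ge0$, remove each particle's own term from the denominator of its contribution to $\nu_s(h)$. With $V^i$ the value of $V$ at particle $i$, the same identity for $1/x$ gives

$$\mathbb E[\nu_s(h)\mid\mathcal G_{s-1}]\le\nu_{s-1}(h)\,\mathbb E\Big[\frac N{\sum_{i\ge2}V^i}\,\Big|\,\mathcal G_{s-1}\Big]\le(1+C/N)\,\nu_{s-1}(h).$$

Since $t/N\le1/\alpha$, every nonrandom $h\ge0$ satisfies

$$\mathbb E\nu_s(h)\le C\phi_t(h).\tag{A.5}$$

*Step 3: averaging.* Take $p=\infty$ and put $e_t=\inf_{L\ge1}\{\rho^L+L/\sqrt t+B_{t,L}\}$. By Lemma 1, $e_t\to0$ in probability. Let $F$ be a function on $[-1,1]^2$ whose supremum norm and Lipschitz constant are at most $C$. We claim that, for nonrandom $|h|\le1$ and $n\le t$,

$$\Big|\sum_{s\le n}\mathbb E\,\nu_{s-1}\Big((\gamma_sw_s-c)\,F\big(\Pi_sh,\nu_{s-1}(h)\big)\Big)\Big|\le Cte_t.\tag{A.6}$$

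Fix $L$ and make three replacements.

1. Replace $\gamma_s$ by $1$. By (A.2) and (A.4), $\mathbb E|\gamma_s-1|\le C(\rho^L+L/\sqrt t)$.
2. Replace the factor $F$ by $F_b=F(\Pi_bh,\nu_b(h))$. By (A.4) and (A.5), term $s$ changes by at most $C\|\Pi_sh-\Pi_bh\|_2+CL/\sqrt t$. These changes sum to at most $CL\sqrt t$.
3. Replace the outer measure $\nu_{s-1}$ by $\nu_b$. The integrand $(w_s-c)F_b$ is bounded and $\mathcal G_b$-measurable, so (A.4) applies.

A block $J$ now contributes $\mathbb E\nu_b(F_b\sum_{s\in J}(w_s-c))$. By (A.5), this is at most $C\|\sum_{s\in J}(w_s-c)\|_1$ in absolute value. The block cut by $n$ contributes at most $CL$. Taking the infimum over $L$ proves (A.6).

*Step 4: the error recursion.* Take $F(x,m)=x-m$. Since $\nu_{s-1}(\Pi_sh)=\nu_{s-1}(h)$, (A.3) and (A.6) give

$$\mathbb E\nu_n(h)=\phi_t(h)+O(e_tt/N).\tag{A.7}$$

Rescale so that $|\bar f|\le1$, and put $M_s=\Pi_s\bar f$ and $m_s=\nu_s(\bar f)$. Then $m_s^2-m_{s-1}^2=D^2+2m_{s-1}D$. Apply (A.3) and (A.6) with $F(x,m)=(x-m)^2-2m(x-m)$, for which

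$$\nu_{s-1}\big(F(M_s,m_{s-1})\big)=\nu_{s-1}(M_s^2)-m_{s-1}^2.$$

Using (A.7) with $h=M_s^2$, we obtain, uniformly in $n\le t$,

$$\mathbb Em_n^2=\frac cN\sum_{s\le n}\big(\|M_s\|_2^2-\mathbb Em_{s-1}^2\big)+O(e_tt/N).\tag{A.8}$$

Without the remainder, the solution is $\frac cN\sum_{s\le n}(1-c/N)^{n-s}\|M_s\|_2^2$. By the discrete Gronwall inequality, the remainder changes it by $O(e_tt/N)$. Finally, $(1-c/N)^k=e^{-ck/N}+O(1/N)$ for $k\le t$. This proves (11) for both filters.

For (12), note that $c/\lceil\kappa N\rceil=c^m/N+O(N^{-2})$, and that $x\mapsto xe^{-kx}$ is $1$-Lipschitz on $[0,\infty)$. The coefficients in the three instances of (11) therefore agree up to $O(N^{-2})$, and each is $O(1/N)$. Now apply (A.1). ∎

**Proof of Proposition 1.** We have $H^m_{s,t}=\pi_s(H_{s,t}\mid\Xi_{1:s})$. For $a\in\{1,q\}$, Jensen's inequality gives

$$\phi_t\big((H^m_{s,t})^a\big)=\pi_s\big((H^m_{s,t})^{a+1}\big)\le\pi_s(H_{s,t}^{a+1})=\phi_t(H_{s,t}^a).$$

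This yields the moment bound for $H^m_{s,t}$ and, once convergence is proved, $c^m\le c$.

Let $\tilde{\mathrm P}$ be the product of the laws of the past $(X_{\le0},Y_{<0})$ and the future $Y_{\ge0}$. On the $\sigma$-field generated by the past and $Y_{0:k}$, the density of $\mathrm P$ with respect to $\tilde{\mathrm P}$ is $H^{(0,k)}$. This martingale is bounded in $L^{1+q}(\tilde{\mathrm P})$. Hence $\mathrm P\ll\tilde{\mathrm P}$, with a density $\Lambda\in L^2(\tilde{\mathrm P})$.

Let $\mathcal A_j$ be any of $\sigma(X_0)$, $\sigma(\Xi_{-j:0},Y_{-j:-1})$ and $\sigma(Y_{-j:-1})$. Then

$$\frac{p(Y_{0:k}\mid\mathcal A_j)}{p(Y_{0:k})}=\tilde{\mathrm E}[\Lambda\mid\mathcal A_j,Y_{0:k}].$$

The conditioning increases in $j$ and $k$. These ratios therefore converge in $L^2(\tilde{\mathrm P})$, and so in $\mathrm P$-probability. The limits are densities of $\mathrm P$, hence $\mathrm P$-almost surely positive. By (13), both weights are quotients of such ratios. ∎

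**Proof of Proposition 2.** Positivity of $u_n$ makes $X$, and hence $(X,Y)$, ergodic. Fix $q$, put $a=3q$, and choose $n$ in (a) for the exponent $a+1$. If $t<s+n$, then $H_{s,t}\le\prod_{j=s}^tG(Y_j)$. Otherwise,

$$H_{s,t}\le\frac{\Lambda_1}{\Lambda_2}\prod_{j=s}^{s+n-1}G(Y_j),\qquad\Lambda_1=\frac{p(Y_{s+n:t}\mid X_s)}{p(Y_{s+n:t})},\quad\Lambda_2=\frac{p(Y_{s+n:t}\mid Y_{1:s-1})}{p(Y_{s+n:t})}.$$

Take the product of the laws of $(X_{1:s},Y_{1:s-1})$ and $(X,Y)_{s+n:t}$. The joint law has density $u_n(X_s,X_{s+n})$ with respect to this product, and $\Lambda_1,\Lambda_2$ are conditional expectations of that density. By Jensen's inequality,

$$\mathrm E\Lambda_1^a\le\int u_n^{1+a}\,d(\mu\otimes\mu),\qquad\mathrm E\Lambda_2^{-a}\le\int u_n^{1-a}\,d(\mu\otimes\mu).$$

Hölder's inequality and (b) bound $\mathrm EH_{s,t}^q$ uniformly, so Proposition 1 applies. ∎

**Proof of Proposition 3.** Consider a Gaussian pair with canonical correlations $\rho_i<1$ and mutual information $\mathcal I=-\frac12\sum_i\log(1-\rho_i^2)$. Let $\Lambda$ be the density of its law with respect to the product of its marginals. Under the joint law, $\log\Lambda=\mathcal I+\frac12\sum_i\rho_i(U_i^2-\tilde U_i^2)$, with independent standard normal $U_i,\tilde U_i$. Thus

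$$\mathrm E\Lambda^a=e^{a\mathcal I}\prod_i(1-a^2\rho_i^2)^{-1/2}\qquad\text{if }|a|\max_i\rho_i<1,\tag{A.9}$$

and in particular $\mathrm E\Lambda=e^{2\mathcal I}$.

Given $Y_{1:s-1}$, the weight $H_{s,t}$ is this density for the pair $(X_s,Y_{s:t})$. Here $e^{2\mathcal I}=\det(\mathrm{Id}+\Gamma_s\Omega_{t-s})$, where $\Gamma_s=\mathrm{Cov}(X_s\mid Y_{1:s-1})$ decreases to $\Gamma$. The matrix $\Omega_k$ is the Fisher information in $Y_{0:k}$ about $X_0$. It is nondecreasing in $k$ and bounded by $\sum_j(A^j)^\top\Omega_0A^j$.

Hence $\mathcal I$ is bounded. The canonical correlations, of which at most $\dim X_0$ are nonzero, therefore stay away from one. By (A.9), Proposition 1 applies for some $q>1$, and $c=\det(\mathrm{Id}+\Gamma\Omega)$.

Likewise, $H^m_{s,t}$ is the density for the pair $(\Xi_{1:s},Y_{s:t})$. By the chain rule and the Markov property,

$$\frac{\mathrm EH_{s,t}}{\mathrm EH^m_{s,t}}=e^{2I(X_s;Y_{s:t}\mid\Xi_{1:s},Y_{1:s-1})}=\det(\mathrm{Id}+\Gamma^c_s\Omega_{t-s}),$$

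where $\Gamma^c_s=\mathrm{Cov}(X_s\mid\Xi_{1:s},Y_{1:s-1})$ decreases to $\Gamma^c$. Let $s$ and $t-s$ tend to infinity. ∎

**Proof of Proposition 4.** Given $\Xi_{1:n}$, the vector $Z_{0:n}$ has covariance $vv^\top/|v|^2$, where $v_j=(-a)^j$. Hence

$$I(X_0;O_{1:n})=I(Z_0;\Xi_{1:n})=\tfrac12\log\sum_{j=0}^na^{2j}.$$

For $|a|<1$ this is bounded, so Assumption 2 holds and (9) follows.

Now let $|a|\ge1$ and $S_n=\sum_{j=0}^na^{2j-2}$, so that $\mathrm{Var}(Z_1\mid\Xi_{1:n})=1/S_n$. Take $s<t$. Given $\Xi_{1:s}$ and $Z_{s+1:t}$, the only measurement that is informative about $Z_1$ is $Y_{s+1}$, and it adds precision $a^{2s}$. Therefore

$$\mathrm{Var}(Z_1\mid\Xi_{1:s},Y_{1:t})\ge1/S_{s+1}.\tag{A.10}$$

Put $\lambda=\sqrt{S_t}/10$, $h=\cos(\lambda Z_1)$ and $\psi_t=\cos(\lambda\mathrm E[Z_1\mid\Xi_{1:t}])$. Since $Y_{1:t}$ is independent of $Z_1$ given $\Xi_{1:t}$, we have $\|\psi_t-h\|_2\le0.1$.

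The Gaussian characteristic function and (A.10) with $s=1$ give $\|h\|_2^2\ge\frac12-\frac12e^{-2\lambda^2/S_2}$. Thus $\|h\|_2\ge0.6$ for large $t$. The summands of $S_n$ are nondecreasing, so $S_t/S_{s+1}\ge(t+1)/(s+2)$. For $s+2\le t/1000$, (A.10) then gives

$$|\Pi^m_sh|\le\exp\Big(-\frac{S_t}{200\,S_{s+1}}\Big)\le e^{-5}<0.1.$$

As $\Pi_sh=h$, we conclude that $\|\Pi_s\psi_t-\Pi^m_s\psi_t\|_2\ge0.3$ for all these $s$. The claim follows from (8). ∎

## REFERENCES

Bérard, J., Del Moral, P., and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electronic Journal of Probability*, 19(94), 1–28.

Birch, J.J. (1962). Approximations for the entropy for functions of Markov chains. *The Annals of Mathematical Statistics*, 33(3), 930–938.

Bon, J.J. and Lee, A. (2025). Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901.

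Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *The Annals of Statistics*, 32(6), 2385–2411.

Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*. Wiley, 2nd edition.

Del Moral, P. (2004). *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer.

Doucet, A., de Freitas, N., Murphy, K., and Russell, S. (2000). Rao-Blackwellised particle filtering for dynamic Bayesian networks. In *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*, 176–183.

Koskela, J., Jenkins, P.A., Johansen, A.M., and Spanò, D. (2024). Genealogical processes of non-neutral population models under rapid mutation. arXiv:2406.16465.

Lindsten, F., Schön, T.B., and Olsson, J. (2011). An explicit variance reduction expression for the Rao-Blackwellised particle filter. In *Preprints of the 18th IFAC World Congress*. Milano, Italy.

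Poyiadjis, G., Doucet, A., and Singh, S.S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98(1), 65–80.

Wray, N.R. and Thompson, R. (1990). Prediction of rates of inbreeding in selected populations. *Genetical Research*, 55(1), 41–54.
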